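# A Jump in the Regret–Deployment Trade-off for Multi-User Link Rate Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—An access point selects rates for $M$ links over $T$ slots. It may deploy only $B$ randomized policies, each covering all links. The channels follow no statistical model and may react to the rates used earlier, but they cannot see the policies. We characterize the minimax per-link regret for every $M$ and every budget $B$ outside a polylogarithmic window around $\sqrt{MT}$. Below the window, the regret is $\Theta(\sqrt T+\min\{T/\sqrt B,\;T^2/B^2\})$. Above it, a new algorithm attains $\mathcal O(\sqrt{T\log T})$ from ACK/NACK feedback alone. The trade-off therefore has a jump: on one link, a polylogarithmic increase of the budget lowers the regret from order $T^{3/4}$ to about $T^{1/2}$. Up to logarithmic factors, $\min\{\sqrt{MT},T^{3/4}\}$ joint deployments are necessary and sufficient to match a transmitter that redeploys in every slot.**

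***Index Terms*—link rate selection, policy switching, multi-user systems, adversarial bandits**

## I. Introduction

A transmitter without channel state information must learn its rate from ACK/NACK outcomes. For stationary channels, bandit algorithms do so with logarithmic regret [2], [3], but they revise their policy in every slot. Chen, Tang, Wang and Song [1] point out that deploying a policy is itself costly. Building on [4], they keep a randomized policy fixed during each batch and obtain logarithmic regret with $\mathcal O(N\log T)$ batches for $N$ rates on one stationary link. They leave open how batch lengths should be chosen jointly for several users.

Stationarity is a strong assumption under mobility, interference or jamming, and much less is known without it. With $B$ predetermined batches, the optimal regret is $\tilde\Theta(\sqrt{NT}+T/\sqrt B)$, while for adaptive batches [5] gives a lower bound of $\Omega(T/B)$. Externally imposed schedules are treated in [6]. If the adversary observes the learner's decision, which here would be the policy itself, the rate is $\Theta(T/\sqrt B)$ and has no phase transition [7]. With full information and a non-reactive adversary, $\mathcal O(\sqrt T+T/B)$ is achievable [8], [9]. If every change of the *rate* is charged, the bandit regret is $\tilde\Theta(T^{2/3})$ [10], [11].

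A reactive channel, however, hears the transmitted rates and not the distribution they are drawn from. To our knowledge, the best guarantee in this setting has been the blocking bound $T/\sqrt B$, which reaches $\sqrt T$ only with linearly many deployments. Nor was it known what a schedule shared by $M$ users costs.

In this paper, we answer both questions and find a threshold at $B\approx\sqrt{MT}$. The intuition is as follows. A channel that holds a random state for about $T/B$ slots at a time creates regret $T/\sqrt B$. With each switch, the transmitter can win back about $\sqrt{T/(BM)}$ per link before the channel notices, which is $\sqrt{TB/M}$ in total. These quantities cross at $\sqrt{MT}$. Our main result shows that, past the crossing, the entire loss from batching can be recovered up to a logarithmic factor, against every channel.

Several ingredients have precedents. The base learner uses implicit exploration [12]. Gan [11] uses random detours to cancel the correlation terms caused by blocking, against non-reactive losses. Our use of posterior martingales follows Aumann and Maschler [13], and the size of an unnoticed bias is that of the square-root law of covert communication [14]. As in [9], our lower bound limits what one switch can earn. The new elements are a hierarchy of hidden windows that cancels what the channel learns about the policy, and an accounting in which frequent switching is paid for by negative regret.

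## II. Problem Formulation

An access point serves $M$ links. Each link has $N\ge2$ rates $0<r_1<\dots<r_N=1$. Write $[N]=\{1,\dots,N\}$. Slot $t\in[T]$ proceeds as follows.

1. The channel fixes outcomes $x_{m,i}(t)\in\{0,1\}$, nonincreasing in $i$, for all links $m$. They are an arbitrary function of a private random seed and of the rates used on all links before slot $t$. The throughput of rate $i$ on link $m$ is $g_{m,t}(i)=r_ix_{m,i}(t)$.
2. The access point holds a *policy* $\pi_t$, a distribution on $[N]^M$ chosen from its past observations and private randomness. The rate indices $(i_1(t),\dots,i_M(t))$ are drawn from $\pi_t$ with fresh randomness.
3. The access point observes these indices and their ACK/NACK outcomes.

A *batch* is a maximal run of slots with the same policy. A strategy has *budget* $B\in[T]$ if it uses at most $B$ batches, almost surely, on every channel. The per-link regret is

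$$R=\frac1M\sum_{m=1}^M\mathbb E\Big[\max_{i\in[N]}\sum_{t=1}^Tg_{m,t}(i)-\sum_{t=1}^Tg_{m,t}(i_m(t))\Big].\tag{1}$$

Let $R^\star$ be the infimum, over strategies with budget $B$, of the supremum of $R$ over channels. In particular, the channel may know the strategy.

*Remark:* As in [1], a randomized policy is fixed within a batch, and outcomes are recorded in every slot. We allow these outcomes to influence the time of the next switch. This is the switching-budget convention of [7], [9], whereas [5] withholds outcomes until the batch ends. Only Theorem 1 uses this freedom.

Throughout, $\log$ is the natural logarithm and $H=\lceil\log_2(2T)\rceil$. Our upper bounds use only that $g_{m,t}(i)\in[0,1]$.

## III. Hidden-Window Algorithm

### A. Algorithm Description

Time is divided into *frames* of $L\le T$ slots. The last frame is completed with fictitious slots of zero throughput, so the frames have total length at most $2T$. During a frame, link $m$ has a fixed *base distribution* $p_m$ on $[N]$.

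*Definition 1 (Arrays):* For arrays $v=(v_m(i))$ and $w=(w_m(i))$, let

$$\langle v,w\rangle=\sum_m\operatorname{Cov}_{p_m}(v_m,w_m),\qquad \|v\|^2=\langle v,v\rangle .$$

To *center* $v$ is to subtract from each $v_m$ its $p_m$-mean. A *tilt* is a centered array whose entries are at least $-1$.

In slot $t$, the algorithm holds a tilt $u_t$. Independently, each link *probes* with probability $1/2$, drawing its rate from $p_m$. Otherwise it draws from $p_m(1+u_{m,t})$. The deployed policy is thus $\prod_m p_m(1+u_{m,t}/2)$, and it changes only when $p$ or $u_t$ does.

*Definition 2 (Estimates):* Let $\chi_{m,t}(i)$ indicate that link $m$ probes rate $i$ in slot $t$, and let

$$\hat g_{m,t}(i)=2g_{m,t}(i)\chi_{m,t}(i)/p_m(i).$$

For an interval $I$ of the frame, $G_I$ is the centered version of $\sum_{t\in I}\hat g_t$.

Given the past, $\hat g_t$ has mean $g_t$, and $\mathbb E\|\hat g_t\|^2\le2MN$. The base distributions start uniform. After a frame $F$, they are updated with learning rate $\beta$:

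$$p_m^{\rm new}(i)\propto p_m(i)\exp\Big(-\beta\sum_{t\in F}\frac{(1-g_{m,t}(i))\chi_{m,t}(i)}{p_m(i)/2+\beta}\Big).\tag{2}$$

It remains to choose the tilts. Let $L=2^h$, and halve the frame repeatedly to obtain its dyadic intervals. The frame has depth $0$ and single slots have depth $h\le H-1$.

*Definition 3 (Windows):* A *window* is a dyadic interval $I$ that is the right half of its parent. Its left sibling is $I^-$ and its depth is $k(I)$. For a parameter $\eta>0$, set

$$s_I=\eta\,k(I)\,G_{I^-},\qquad z_t=\sum_{I\ni t}s_I.\tag{3}$$

Sums over $I$ or $J$ range over windows. At most one window starts in each slot.

Playing the tilt $z_t$ would earn back the cost of freezing $p$, but $z_t$ changes in every slot. Fortunately, only the conditional mean of the tilt given the channel's knowledge matters. We therefore open window $I$ with a small probability $\lambda_I$ and amplify its tilt by $1/\lambda_I$. The transmitted rates gradually reveal whether a window is open. The algorithm computes this posterior probability $q$ and instructs shorter windows to cancel its movements.

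---

**Algorithm 1** One frame of the hidden-window algorithm, with parameter $\eta$

**for** each slot $t$ of the frame **do**

1. If a window $I$ starts at $t$, compute
$$e_I=Hs_I-\sum_{J\supsetneq I}\big(q_{J,t-1}-q_{J,t-1-|I|}\big)w_J,\tag{4}$$
$$\lambda_I=\min\{1,\,2H\sqrt{|I|}\,\|e_I\|\},\qquad w_I=e_I/\lambda_I,$$
with $w_I=0$ if $e_I=0$. Obtain $v_I$ from $w_I$ by zeroing the entries of absolute value above $1/2$ and then centering. Set $q_{I,t-1}=\lambda_I$. Draw $\xi_I\sim\text{Bernoulli}(\lambda_I)$. The window is *open* if $\xi_I=1$.
2. For each link $m$ and each $k\in[H]$, draw an independent *symbol* $C_{m,k,t}\in[N]$. Its law is $p_m(1+\xi_Iv_{I,m})$ if $t$ lies in a window $I$ of depth $k$, and $p_m$ otherwise.
3. Each link probes with probability $1/2$. Otherwise it transmits at one of its $H$ symbols, chosen uniformly.
4. For each window $I\ni t$, set
$$Z_{I,t}=\prod_{t'\in I,\,t'\le t}\ \prod_m\big(1+v_{I,m}(C_{m,k(I),t'})\big),\qquad q_{I,t}=\frac{\lambda_IZ_{I,t}}{1-\lambda_I+\lambda_IZ_{I,t}}.$$

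**end for**

Apply (2) with $\beta=\eta/64$.

---

The entries of $v_I$ lie in $[-1,1]$, and the tilt in slot $t$ is $u_t=H^{-1}\sum_{I\ni t}\xi_Iv_I$. Each open window causes at most two switches. The symbols and probe labels can be generated after transmission, from their conditional law given the transmitted rates. Algorithm 1 is therefore a strategy in the sense of Section II.

The full algorithm runs in *stages*. Let $L$ be the smallest power of two that is at least $\sqrt{T/(MH^7)}$, and put

$$\eta_j=\frac{2^{-j}}{640}\sqrt{\frac{\log N}{HNT}},\qquad W_0=16640\,MH^7L\log N.\tag{5}$$

Stage $j=0,\dots,H-1$ resets every $p_m$ to uniform and repeats Algorithm 1 with $\eta=\eta_j$. It ends at the first frame boundary by which it has opened at least $W_0$ windows. Stage $H$, if reached, keeps one arbitrary policy until the horizon.

### B. Performance Analysis

The first lemma isolates the cost of freezing $p$. It holds for any tilts that are chosen before the draws of their slot.

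*Lemma 1:* Let $\beta L\le1/2$. Start from uniform base distributions at a frame boundary, and run for a number of frames that is a stopping time. Let $\mathrm{Reg}$ be the regret on these frames, summed over links. Conditionally on the history at the start,

$$\mathbb E\,\mathrm{Reg}\le M\Big(\frac{2\log N}{\beta}+36\beta NT\Big)+\mathbb E\sum_F\Big(4\beta\|G_F\|^2-\frac12\sum_{t\in F}\langle u_t,g_t\rangle\Big).\tag{6}$$

*Proof:* See Appendix A. ∎

The second lemma shows that a few open windows earn almost as much as $z_t$, whatever the channel does.

*Lemma 2:* Condition on the history before a frame $F$ of Algorithm 1, and let

$$\Lambda=\mathbb E\sum_I\xi_I,\qquad S_1=\mathbb E\sum_I\sqrt{|I|}\,\|s_I\|,\qquad S_2=\mathbb E\sum_I|I|\,\|s_I\|^2.$$

Then

$$\Lambda\le4H^2S_1,\qquad\Big|\mathbb E\sum_{t\in F}\langle u_t-z_t,g_t\rangle\Big|\le4HS_2+\frac{9\Lambda}{H^3}.\tag{7}$$

*Proof:* See Appendix B. ∎

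A channel can force many windows to open only by making the estimates $G_I$ large, and then the tilts earn more than the base learner loses. The surplus of one stage pays for the slower learning of the next.

*Theorem 1:* There is an absolute constant $C$ such that, if $B\ge C\sqrt{MT}\,H^{9/2}\log N$, the staged algorithm has budget $B$ and satisfies on every channel

$$R\le C\sqrt{NTH\log N}.$$

*Proof:* See Appendix C. ∎

### C. Algorithms for Small Budgets

Two simpler rules cover smaller budgets. The *static rule* takes $u_t=0$. The *burst rule* flips in each slot one independent coin $\xi_t\sim\text{Bernoulli}(1/L)$, shared by all links, and takes

$$u_t=16\beta L\,\xi_t\,G_{<t},\tag{8}$$

where $G_{<t}$ is $G_I$ for the part $I$ of the frame before slot $t$. A burst lasts one slot, so it is over before the channel can react. Both schedules can be drawn in advance, and both rules read outcomes only at their scheduled switching times.

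*Theorem 2:* For all $M$ and $B$, with an absolute constant $C$,

$$R^\star\le C\Big(\sqrt{NT\log N}+\min\Big\{T\sqrt{\frac{\log N}{B}},\ \frac{T^2\log N}{B^2}\Big\}\Big).$$

*Proof:* See Appendix D. ∎

## IV. Lower Bound and the Trade-off

Below the threshold, the two simple rules are optimal.

*Theorem 3:* There is $c>0$, depending only on $r_1$ and $r_2$, such that $R^\star\ge c\sqrt T$ for all $M$ and $B$. If $B\le c\sqrt{MT}$, then also

$$R^\star\ge c\min\{T/\sqrt B,\ T^2/B^2\}.$$

Both bounds hold even if all past channel outcomes are revealed and the budget holds only in expectation.

*Proof:* See Appendix E. ∎

Table I combines the three theorems.

**TABLE I.** Minimax per-link regret for a fixed rate table

| Budget | $R^\star$ | Attained by |
|---|---|---|
| $B\le c\sqrt{MT}$ and $B\le T^{2/3}$ | $\Theta(T/\sqrt B)$ | static rule |
| $B\le c\sqrt{MT}$ and $T^{2/3}\le B\le T^{3/4}$ | $\Theta(T^2/B^2)$ | burst rule |
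| $B\ge T^{3/4}$ | $\Theta(\sqrt T)$ | burst rule |
| $B\ge C\sqrt{MT}H^{9/2}\log N$ | $\Omega(\sqrt T)$ and $\mathcal O(\sqrt{TH})$ | hidden windows |

*Corollary 1:* Fix the rate table. Let $M=\lceil T^\mu\rceil$ and $B=\lceil T^b\rceil$, with $\mu\ge0$ and $0\le b\le1$. Then

$$\lim_{T\to\infty}\frac{\log R^\star}{\log T}=\begin{cases}\max\{\tfrac12,\ \min\{1-\tfrac b2,\ 2-2b\}\},& b<\frac{1+\mu}2,\\[2pt] \tfrac12,& b>\frac{1+\mu}2.\end{cases}$$

The exponent is discontinuous in $b$ whenever $\mu<1/2$. The largest average joint batch length that preserves $\tilde{\mathcal O}(\sqrt T)$ regret is $\max\{\sqrt{T/M},\,T^{1/4}\}$, up to logarithmic factors. Sharing a schedule among $M$ users thus multiplies the required deployments by $\sqrt M$. Once $M$ exceeds $\sqrt T$, further users cost nothing.

## V. Conclusion

We have characterized the worst-case trade-off between regret and joint policy deployments for any number of links on reactive channels. Its main feature is a jump near $B=\sqrt{MT}$, which does not occur when the adversary sees the policy. We have not determined the regret inside the polylogarithmic transition window, the need for the factor $\sqrt H$ in Theorem 1, or the best dependence on the rate table. The results are minimax statements and do not address instance-dependent regret on stationary channels.

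## Appendix A: Proof of Lemma 1

The total expected throughput of slot $t$, given the past and $u_t$, is $\sum_{m,i}p_m(i)g_{m,t}(i)+\frac12\langle u_t,g_t\rangle$. It therefore suffices to bound the regret of the base distribution on each link. We drop the index $m$.

For one frame, put

$$D_i=\frac2{p(i)}\sum_{t\in F}(1-g_t(i))\chi_t(i),\qquad\omega_i=\frac{p(i)}{p(i)+2\beta},\qquad\bar D=\sum_ip(i)D_i\le2L.$$

Update (2) multiplies $p(i)$ by $e^{-\beta\omega_iD_i}$. We have $\beta(\bar D-\omega_iD_i)\le1$, and $e^y\le1+y+y^2$ for $y\le1$. Hence

$$\log\sum_ip(i)e^{-\beta\omega_iD_i}\le-\beta\sum_ip(i)\omega_iD_i+\beta^2Q_F,\qquad Q_F=\sum_ip(i)(\omega_iD_i-\bar D)^2.$$

The left side telescopes over frames, which gives pathwise

$$\sum_F\sum_ip(i)\omega_iD_i\le\min_i\sum_F\omega_iD_i+\frac{\log N}\beta+\beta\sum_FQ_F.\tag{9}$$

*The term $Q_F$.* Write $\omega_iD_i-\bar D=\omega_i(D_i-\bar D)-(1-\omega_i)\bar D$. Since $p(i)(1-\omega_i)\le2\beta$,

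$$Q_F\le2\operatorname{Var}_p(D)+16\beta L^2N\le2\operatorname{Var}_p(D)+8NL.$$

Moreover $D_i=2n_i/p(i)-\sum_{t\in F}\hat g_t(i)$, where $n_i\sim\text{Binomial}(L,p(i)/2)$ counts the probes of rate $i$. We have $\mathbb E\sum_ip(i)(2n_i/p(i)-L)^2\le2NL$. Given the history before the frame, it follows that

$$\mathbb EQ_F\le4\,\mathbb E\operatorname{Var}_p(G_F)+16NL.$$

*The left side of (9).* Each $D_i$ has the same conditional mean as the true loss $\sum_{t\in F}(1-g_t(i))$. The factors $\omega_i$ lower the expectation by $\sum_ip(i)(1-\omega_i)\mathbb ED_i\le2\beta NL$ per frame.

*The minimum in (9).* Let $y=2\beta(1-g_t(i))\chi_t(i)/p(i)$. Slot $t$ contributes at most $y/(1+y)\le\log(1+y)$ to $\beta\omega_iD_i$. The conditional mean of $1+y$ is at most $e^{\beta(1-g_t(i))}$. Thus

$$\exp\Big(\beta\sum_F\omega_iD_i-\beta\sum_t(1-g_t(i))\Big)$$

is a supermartingale along frames. Optional stopping, a sum over $i$ and Jensen's inequality give

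$$\mathbb E\max_i\Big(\sum_F\omega_iD_i-\sum_t(1-g_t(i))\Big)\le\frac{\log N}\beta.$$

Insert the three bounds into (9), use that the frames have total length at most $2T$, and sum over links. This proves (6). ∎

## Appendix B: Proof of Lemma 2

Let $\delta=1/(2H)$. Let $\mathcal G_t$ be generated by the channel's seed, the history before the frame, and all draws in the frame up to slot $t$ *except the coins* $\xi_I$. Then $g_t$ is $\mathcal G_{t-1}$-measurable. So are $e_I,\lambda_I,w_I,v_I$ for a window starting at $t$. By induction $w_I$ is centered, and hence $\|v_I\|\le\|w_I\|$.

*Step 1: the posterior.* In the joint probability of all draws up to slot $t$, the coin $\xi_I$ appears only through the factor $(\lambda_IZ_{I,t})^{\xi_I}(1-\lambda_I)^{1-\xi_I}$. Therefore $q_{I,t}=\mathbb P(\xi_I=1\mid\mathcal G_t)$, which is a martingale started at $\lambda_I$. By the definition of $\lambda_I$, each window falls into one of two cases:

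$$\lambda_I=1\text{ and }q_{I,\cdot}\equiv1,\qquad\text{or}\qquad\lambda_I<1\text{ and }|I|\,\|w_I\|^2\le\delta^2.\tag{10}$$

*Step 2: the posterior movements cancel.* Write $d_{J,I}$ for the increment of $q_J$ over $I^-$, so that $\lambda_Iw_I=Hs_I-\sum_{J\supsetneq I}d_{J,I}w_J$. Fix $t\in J$. As $I$ ranges over windows with $t\in I\subsetneq J$, the intervals $I^-$ partition the slots of $J$ before $t$. The corresponding $d_{J,I}$ thus add up to $q_{J,t-1}-\lambda_J$. Summing over $I\ni t$ yields

$$\sum_{J\ni t}q_{J,t-1}w_J=Hz_t.\tag{11}$$

*Step 3: the number of open windows.* Let $I\subsetneq J$ and $\lambda_J<1$. Let $q$ be the value of $q_J$ just before $I^-$. Conditionally on $\mathcal G$ at that time, the symbols of depth $k(J)$ in $I^-$ have law $(1-q+qZ)P_0$. Here $P_0$ is their untilted law, and $Z$ is the product of the factors $1+v_{J,m}(\cdot)$ over $I^-$ and over links. The new posterior is $qZ/(1-q+qZ)$. The conditional mean of $|d_{J,I}|$ is therefore

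$$q(1-q)\,\mathbb E_{P_0}|Z-1|\le q\sqrt{e^{|I|\|v_J\|^2}-1}\le q\,\delta\sqrt{2|I|/|J|}.$$

We used $\mathbb E_{P_0}Z^2\le e^{|I|\|v_J\|^2}$, the bound (10), and $e^y-1\le2y$ on $[0,1]$. Applying (10) again and the martingale property of $q_J$, we get

$$\mathbb E\big[\sqrt{|I|}\,|d_{J,I}|\,\|w_J\|\big]\le\sqrt2\,\delta^2\frac{|I|}{|J|}\,\mathbb E\lambda_J.$$

The event $\lambda_J=1$ contributes zero to the left side. At each depth, the windows strictly inside $J$ have total length at most $|J|/2$. The sum over $I\subsetneq J$ is thus at most $H\delta^2\mathbb E\lambda_J=\frac\delta2\mathbb E\lambda_J$.

Since $\delta\lambda_I\le\sqrt{|I|}\|e_I\|$, the triangle inequality in (4) gives $\delta\Lambda\le HS_1+\delta\Lambda/2$. As $\Lambda\le L$ is finite, $\Lambda\le4H^2S_1$.

*Step 4: the truncation error.* By Step 1 and (11),

$$\mathbb E[u_t\mid\mathcal G_{t-1}]-z_t=\frac1H\sum_{I\ni t}q_{I,t-1}(v_I-w_I).$$

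Covariances ignore centering, the entries of $g_t$ lie in $[0,1]$, and $|y|\le2y^2$ when $|y|>1/2$. Hence $|\langle v_I-w_I,g_t\rangle|\le2\|w_I\|^2$, and

$$\Big|\mathbb E\sum_{t\in F}\langle u_t-z_t,g_t\rangle\Big|\le\frac2H\,\mathbb E\sum_I\lambda_I|I|\,\|w_I\|^2.\tag{12}$$

If $\lambda_I<1$, the summand is at most $\delta^2\lambda_I$. If $\lambda_I=1$, then $w_I=e_I$. In that case (4), (10) and $|d_{J,I}|\le1$ give

$$\sqrt{|I|}\,\|w_I\|\le H\sqrt{|I|}\,\|s_I\|+\delta\sum_{j\ge1}2^{-j/2}\le H\sqrt{|I|}\,\|s_I\|+3\delta.$$

In both cases the summand is at most $2H^2|I|\|s_I\|^2+18\delta^2\lambda_I$. Substituting into (12) completes the proof. ∎

## Appendix C: Proof of Theorem 1

For large $C$, the hypothesis and $B\le T$ imply $T\ge MH^7$ and $L\le T$. Thus $\sqrt{T/(MH^7)}\le L\le2\sqrt{T/(MH^7)}$.

*Budget.* There are at most $2T/L$ frames. A frame contains fewer than $L$ windows, so a stage opens fewer than $W_0+L$. The number of batches is always at most

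$$2T/L+2H(W_0+L)+1=\mathcal O(\sqrt{MT}\,H^{9/2}\log N).$$

*One frame.* Fix $\eta=\eta_j$. By (5), $\eta H^4L\le1/320$. Condition on the history before the frame. Let $E_k$ be the sum of $\|G_P\|^2$ over all dyadic intervals $P$ of depth $k$, and let $\mathcal E=\mathbb E\sum_{k=0}^hE_k$.

If $P$ is the parent of a window $I$, then $2\langle G_{I^-},G_I\rangle=\|G_P\|^2-\|G_{I^-}\|^2-\|G_I\|^2$. Consequently,

$$\sum_{t\in F}\langle z_t,\hat g_t\rangle=\frac\eta2\sum_{k=1}^hk(E_{k-1}-E_k)=\frac\eta2\Big(\sum_{k=0}^hE_k-(h+1)E_h\Big).$$

The array $z_t$ is determined before slot $t$, and $\mathbb EE_h\le2MNL$. Hence

$$\mathbb E\sum_{t\in F}\langle z_t,g_t\rangle\ge\frac\eta2\mathcal E-\eta HMNL.\tag{13}$$

By (3), $S_2\le\eta^2H^2L\mathcal E$. Since $\sum_I|I|\le HL$, the Cauchy–Schwarz inequality gives $S_1\le\eta H\sqrt{HL\mathcal E}$. Lemma 2 then yields

$$\Lambda\le4\eta H^{7/2}\sqrt{L\mathcal E}\le1+4\eta^2H^7L\mathcal E.\tag{14}$$

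Put $\theta=1/(64\eta H^7L)$. Then $\theta\ge5/H^3$, and (14) reads $\eta\mathcal E/8\ge2\theta(\Lambda-1)$. Using $4\beta=\eta/16$, (7) and (13),

$$\begin{aligned}\mathbb E\Big[4\beta\|G_F\|^2-\frac12\sum_{t\in F}\langle u_t,g_t\rangle\Big]&\le\Big(\frac1{16}-\frac14+2\eta H^3L\Big)\eta\mathcal E+\frac{\eta HMNL}2+\frac{5\Lambda}{H^3}\\&\le-\frac{\eta\mathcal E}8+\frac{\eta HMNL}2+\theta\Lambda\\&\le2\theta+\frac{\eta HMNL}2-\theta\Lambda.\end{aligned}$$

*One stage.* Let $\mathrm{Reg}_j$ be the regret of stage $j$ summed over links, and let $W$ be the number of windows it opens. Condition on the history at its start. By Lemma 1 and $L^2\ge T/(MH^7)$,

$$\mathbb E\,\mathrm{Reg}_j\le\frac{128M\log N}\eta+2\eta HMNT+\frac M{16\eta}-\theta\,\mathbb EW\le U_j-\theta\,\mathbb EW,$$

where $U_j=130M\log N/\eta_j$. The choice (5) gives $\theta W_0=2U_j=U_{j+1}$.

*All stages.* Let $P_j$ be the probability that stage $j$ starts, and set $\mathrm{Reg}_j=0$ if it does not. Stage $j+1$ starts only if $W\ge W_0$. Therefore, unconditionally,

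$$\mathbb E\,\mathrm{Reg}_j\le U_jP_j-U_{j+1}P_{j+1}\qquad(j<H).$$

Also $\mathbb E\,\mathrm{Reg}_H\le MT\,P_H\le U_HP_H$. The total regret is at most the sum of the stage regrets, and these bounds telescope. Hence $MR\le U_0=\mathcal O(M\sqrt{NTH\log N})$. ∎

## Appendix D: Proof of Theorem 2

If $B<36$, the claim follows from $R\le T$. Otherwise take $L=\lceil18T/B\rceil\le T$, so that there are $n\le B/18+1$ frames.

*Static rule.* This rule uses at most $n\le B$ batches. Splitting $\sum_t\hat g_t$ into $\sum_tg_t$ and a martingale gives $\mathbb E\|G_F\|^2\le M(2L^2+4NL)$. By Lemma 1,

$$R\le2\log N/\beta+68\beta NT+16\beta LT.$$

Take $\beta=\min\{\sqrt{\log N/((N+L)T)},\,1/(2L)\}$. Then $R=\mathcal O(\sqrt{(N+L)T\log N}+L\log N)$. The last term can be dropped, because $R\le T$ and $\min\{T,L\log N\}\le\sqrt{TL\log N}$.

*Burst rule.* Take $\beta=\min\{\sqrt{\log N/(NT)},\,1/(32L^2)\}$. Each $\hat g_{m,t}$ is nonnegative with $p_m$-mean at most $2$. The entries of $G_{<t}$ are therefore at least $-2L$, so (8) is a tilt. The coin $\xi_t$ is independent of the past, which determines $g_t$ and $G_{<t}$. Hence

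$$\frac12\mathbb E\sum_{t\in F}\langle u_t,g_t\rangle=8\beta\,\mathbb E\sum_{t\in F}\langle G_{<t},\hat g_t\rangle=4\beta\,\mathbb E\Big[\|G_F\|^2-\sum_{t\in F}\|\hat g_t\|^2\Big].$$

Lemma 1 gives $R\le2\log N/\beta+52\beta NT=\mathcal O(\sqrt{NT\log N}+L^2\log N)$.

The number of bursts has mean $n$ and variance at most $n$. Cancel all bursts after the first $4n$. The rule then uses at most $9n\le B$ batches. By Chebyshev's inequality, the cancellation affects the run with probability at most $1/(9n)$. It therefore adds at most $2T/(9n)\le L$ to $R$. ∎

## Appendix E: Proof of Theorem 3

Let $\alpha=r_2-r_1$, $\alpha'=r_1$ and $\Delta=\min\{\alpha,\alpha'\}$. The channel uses three states on each link:

- *high*: exactly the two lowest rates succeed;
- *low*: only the lowest rate succeeds;
- *off*: every rate fails.

The difference $\varepsilon_{m,t}=g_{m,t}(2)-g_{m,t}(1)$ equals $\alpha$, $-\alpha'$ and $0$, respectively. Let $a_{m,t}$ indicate that $i_m(t)=2$, and let $X_m$ be the running sum of the $\varepsilon_{m,t}$. At the horizon, the regret on link $m$ is at least

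$$X_m^+-\sum_t\varepsilon_{m,t}a_{m,t}.\tag{15}$$

Let $\nu$ be the mean-zero distribution on $\{\alpha,-\alpha'\}$. If the $\varepsilon_{m,t}$ are i.i.d. with law $\nu$, the sum in (15) has mean zero. Also $\mathbb EX_m^2\ge\Delta^2T$ and $\mathbb EX_m^4\le4T^2$. Hölder's inequality gives $\mathbb EX_m^+=\frac12\mathbb E|X_m|\ge\Delta^3\sqrt T/4$, which is the first claim.

*Parameters.* Increasing $B$ by a factor depending only on $\Delta$, we may assume $B\ge\Delta^{-2}$. Use $n_0=\lceil384B/\Delta\rceil$ consecutive *periods* of length $\ell=\lfloor T/n_0\rfloor$, and leave any remaining slots off. If $\ell<68/\Delta^2$, then $T/B$ is bounded and the first claim suffices. Otherwise define

$$K_1=\frac{\Delta^2\ell^2M}{18432B},\qquad K=\min\{\lceil M/2\rceil,\lfloor K_1\rfloor\},$$

$$\rho=\Delta\ell\sqrt{\frac{32BK}M},\qquad\kappa=\frac{K\Delta^2\ell^2}{24\rho}=\sqrt{KK_1}.$$

The ratio $K_1/\ell$ has order $MT/B^2$, so $K_1\ge64\ell$ when $c$ is small. It follows that $K\ge\min\{M,K_1\}/2$ and

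$$\kappa\ge\max\{K,\,8\sqrt{K\ell}\},\qquad\rho\ge\min\{4\Delta\ell\sqrt B,\ \Delta^2\ell^2/34\}\ge2\ell,\qquad\frac{M\rho}{16}=48\kappa B.\tag{16}$$

*Potential.* Let $\Phi(x)=x/2+x^2/(4\rho)$ for $|x|\le\rho$, and $\Phi(x)=x^+-\rho/4$ otherwise. This function is convex and differentiable, with $\Phi(0)=0$ and $0\le\Phi'\le1$. It satisfies

$$x^+-\Phi(x)\ge\min\{|x|,\rho\}/4.\tag{17}$$

At the start of each period, the channel selects $K$ links with $|X_m|\le\rho/2$ and keeps the others off. If fewer than $K$ such links exist, it turns all links off permanently.

Within a period, sums over $m$ range over the selected links. Let $X_m$ and $X_m'$ be the values before and after the period, and let $\phi_m=\Phi'(X_m)$. Define

$$\begin{aligned}Y&=\sum_m\Big[\Phi(X_m')-\Phi(X_m)-\sum_t\varepsilon_{m,t}a_{m,t}\Big]\\&=\sum_m\big[\Phi(X_m')-\Phi(X_m)-\phi_m(X_m'-X_m)\big]-\sum_{m,t}\varepsilon_{m,t}(a_{m,t}-\phi_m).\end{aligned}\tag{18}$$

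The brackets in the second line are nonnegative by convexity. Let $S$ count the policy switches in the period after its first slot.

*Lemma 3:* Given any history seen by the channel, it can play the period so that the conditional expectation of $Y+24\kappa S$ is at least $\Delta\kappa/8$.

*Proof:* All probabilities below are conditional on this history. The channel knows the strategy, so it can evaluate two modes in advance and choose between them.

*Exploiting mode.* In slot $t$, the channel computes the conditional mean $\mu_{m,t}$ of $a_{m,t}$ given what it has seen. It plays low if $\mu_{m,t}\ge\phi_m$, and high otherwise. By (18),

$$\mathbb EY\ge\Delta\Gamma,\qquad\Gamma=\mathbb E\sum_{m,t}|\mu_{m,t}-\phi_m|.$$

This mode proves the lemma if $\Gamma\ge\kappa/8$ or if $\mathbb P(S\ge1)\ge1/8$ in this mode. Assume that neither holds.

*Holding mode.* The channel draws independent $\sigma_m\sim\nu$ and holds $\varepsilon_{m,t}=\sigma_m$. It tracks, within the period,

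$$V_t=\sum_{t'\le t}\sum_m\sigma_m(a_{m,t'}-\phi_m).$$

Once $V_t>\kappa$, it turns the links off for the rest of the period. Each increment of $V$ is at most $K\le\kappa$, so the last sum in (18) is at most $2\kappa$. In particular, $Y\ge-2\kappa$. This proves the lemma if $\mathbb P(S\ge1)\ge1/8$ in this mode. Assume that it is smaller.

The policy of the first slot is the same in both modes. Draw $\ell$ independent rate vectors from it, independently of $\sigma$. In each mode, use them as the actual rates until the first switch. Let $\tilde V_t$ be $V_t$ computed from these vectors.

We bound $\tilde V$ through the exploiting mode, whose run is independent of $\sigma$. In that mode, $\sum_{t'\le t}\sum_m\sigma_m(a_{m,t'}-\mu_{m,t'})$ is a martingale given $\sigma$. The $\sigma_m$ are independent and have mean zero, so its final second moment is at most $K\ell/4$. Doob's inequality and (16) give

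$$\mathbb E\max_t|V_t|\le\Gamma+\sqrt{K\ell}\le\kappa/4$$

in the exploiting mode. There $V=\tilde V$ unless a switch occurs. By Markov's inequality, $\mathbb P(\max_t\tilde V_t>\kappa)\le1/4+1/8$.

Hence, with probability at least $1-3/8-1/8=1/2$, the holding mode holds its states for the whole period. On that event $\Delta\ell\le|X_m'-X_m|\le\ell\le\rho/2$. Both endpoints then lie in the quadratic part of $\Phi$, and each bracket in the second line of (18) is at least $\Delta^2\ell^2/(4\rho)$. Therefore

$$\mathbb EY\ge\frac{K\Delta^2\ell^2}{8\rho}-2\kappa=\kappa,$$

which proves the lemma. ∎

Let the channel follow Lemma 3, and let $n\le n_0$ be the number of periods played. The expected total number of switches is at most $B$. By (15), the telescoping of $\Phi$, and Lemma 3,

$$MR\ge\mathbb E\Big[\sum_{m=1}^M\big(X_m^+-\Phi(X_m)\big)+\frac{\Delta\kappa}8\,n\Big]-24\kappa B,$$

where $X_m$ now denotes the final value. Both terms in the expectation are nonnegative.

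If $n=n_0$, the second term is at least $48\kappa B$. If $n<n_0$, then at least $M-K+1\ge M/2$ links end with $|X_m|>\rho/2$. By (16) and (17), the first term is then at least $M\rho/16=48\kappa B$.

Thus $MR\ge24\kappa B=M\rho/32$. Since $\ell$ has order $T/B$, the bound on $\rho$ in (16) completes the proof. ∎
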